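# A Cube-Root Law for Exact-Solution Volume and Length Generalization in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized exact-solution volume (NESV) is the probability that random parameters solve a task on every input of a given length. Zhu and Chiang (2026) showed that it is $\Theta(n^{-3})$ for INDEX under one positional encoding, and observed that faster decay tends to accompany worse length generalization. We determine how much extrapolation a given volume permits. For single-layer, single-head transformers with Gaussian weights, the probability of even 51% accuracy on INDEX is at most $n^{-3}\operatorname{polylog}n$. This holds for every encoding, attention scale, and embedding and head dimension (polynomially bounded, if the values read the position). Hence, if the exact solutions at the training length have volume $V$, a typical one is near chance beyond length about $V^{-1/3}$. This law is sharp. For any sufficiently regular subexponential $L(N)\ge N$, relabeling a vanishing fraction of the positions in Zhu and Chiang's model gives volume $\Theta(L(N)^{-3})$ at length $N$, and almost all exact solutions then extrapolate to length $L(N)$. Among these models, faster volume decay means better length generalization.

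## 1 Introduction

Expressivity results tell us that a task has a solution somewhere in parameter space. Kövér et al. (2026) and Zhu and Chiang (2026) go further and measure the set of solutions. Zhu and Chiang find that the decay of this measure with input length largely agrees with the difficulty of length generalization in experiments.

Their central example is INDEX, in which a string of bits is followed by a position and the model must return the bit there. Their positional model $\mathcal A_{\rm pos}$ has NESV $\Theta(n^{-3})$. A model with a modified attention score, $\mathcal A_{\rm norm}$, has NESV $\Theta(n^{-1})$ and extrapolates better. This suggests enlarging the volume as a design principle. We ask how far the principle can go with ordinary attention, and what the volume at the training length implies about longer inputs.

We first show that the cubic rate persists under three relaxations at once. The encoding is free, the dimension may grow with $n$, and the model need only beat chance. The proof rests on a dimension-free inequality for random attention heads, which also applies to the individual heads of a causal transformer of any depth.

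We then draw a solution at random from those that are exact at length $N$, and call the greatest length at which it typically beats chance the *horizon*. The horizon is at most the inverse cube root of the NESV, up to logarithmic factors. We give models that attain this bound (Table 1). For ordinary attention, a long horizon therefore *requires* a small volume at the training length.

**Table 1.** NESV and horizon for INDEX. A tilde hides powers of the logarithm of the argument. In the last row, $\nu'\ge3\nu$ are consecutive continued-fraction denominators of the frequency.

| Model | NESV at length $N$ | Horizon |
|---|---|---|
| Any model covered by Theorem 1 | $V$ | $\tilde O(V^{-1/3})$ |
| $\mathcal A_{\rm pos}$ | $\Theta(N^{-3})$ (Zhu and Chiang) | $\tilde\Theta(N)$ |
| Relabeled $\mathcal A_{\rm pos}$, any $a\ge1$ | $\Theta(N^{-3a})$ | $\tilde\Theta(N^a)$ |
| Relabeled $\mathcal A_{\rm pos}$ | $\Theta(e^{-3\sqrt N})$ | $\tilde\Theta(e^{\sqrt N})$ |
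| One sinusoid, hard attention, $N=3\nu$ | $\Theta(\nu'^{-3})$ | $\tilde\Theta(\nu')$ |

## 2 Setup

### 2.1 Task, volume, and horizon

For $w\in\{0,1\}^n$ and $k\in[n]$, let $\mathrm{INDEX}_n(w,k)=w_k$. A model with logits $y_0,y_1$ is correct on $(w,k)$ if $y_{w_k}>y_{1-w_k}$. Its accuracy $\mathrm{acc}_n$ is the fraction of pairs $(w,k)$ on which it is correct.

Fix $B>0$. The trainable scalars are independent, and are either uniform on $[-B,B]$ (the *box prior* of Zhu and Chiang) or centered normal with variance $B^2$ (the *Gaussian prior*).

**Definition 1 (NESV and horizon).** Let $S_n$ be the event $\mathrm{acc}_n=1$. The NESV is $V(n)=\Pr(S_n)$. If $V(N)>0$, a *random exact solution* at length $N$ is drawn from the prior conditioned on $S_N$. For a fixed $\varepsilon\in(0,1/2)$, the *horizon* is
$$H(N)=\sup\left\{n\ge N:\ \Pr\left(\mathrm{acc}_n\ge\tfrac12+\varepsilon\ \middle|\ S_N\right)\ge\tfrac12\right\}.$$

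Lengths are at least 2. The positive constants $c,C$ do not depend on the length and may differ between occurrences.

### 2.2 Transformer models

A **standard model** has data tokens $x_j=e_{w_j}+p_j$ and index token $z_k$, for fixed vectors $e_0,e_1,p_j,z_k\in\mathbb R^d$. Concatenating symbol and position is a special case. Queries, keys, and values lie in $\mathbb R^m$:
$$q_k=W_Qz_k+b_Q,\qquad \alpha_j\propto\exp\big(\beta_n\,q_k^\top(W_Kx_j+b_K)\big),\qquad A=\sum_{j=1}^n\alpha_j(W_Vx_j+b_V).$$
The logits are $y=W_2\operatorname{ReLU}(W_1A+b_1)+b_2$, with $h$ hidden units.

The scale $\beta_n>0$ is arbitrary. We allow $\beta_n=\infty$ (hard attention), which averages over the highest-scoring positions. Every entry of $W_Q$ is trainable, and $b_Q$ is either trainable or absent. Entries of $W_K$ and $W_V$ may be frozen at zero. The model has *position-free values* if $W_Vp_j=0$ for all $j$ and all parameter settings.

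The **positional model with labels** $t_1,t_2,\ldots\in\mathbb R$ has $m=2$ and $\beta_n=\log n$. Its query, keys, and values are
$$at_k+b,\qquad rt_j+st_j^2+c_K,\qquad C_Ve_{w_j}+b_V,$$
where $e_0,e_1$ are one-hot, and $a,b,r,s,c_K,b_V\in\mathbb R^2$ and $C_V\in\mathbb R^{2\times2}$ are trainable. This is a standard model with position-free values, and $t_j=j$ gives $\mathcal A_{\rm pos}$. The model $\mathcal A_{\rm norm}$ is not standard, because its query is a nonlinear function of its query parameters.

## 3 NESV bounds and length generalization

### 3.1 Main result

**Theorem 1 (Volume of beating chance).** *Consider a standard model under the Gaussian prior.*

*(i) If the values are position-free, then*
$$\Pr\left(\mathrm{acc}_n\ge\tfrac12+\varepsilon\right)\le C_{h,\varepsilon}\,\frac{\log^7n}{n^3}.$$

*(ii) For unrestricted values, if $m\le n^{c_0}$ and $\|p_j\|\le n^{c_0}$ for all $j\le n$, then*
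$$\Pr\left(\mathrm{acc}_n\ge\tfrac12+\varepsilon\right)\le C_{h,\varepsilon,B,c_0}\,\frac{\log^{11}n}{n^3}.$$

*The constants depend only on their subscripts. The same bounds hold under the box prior, with constants that also depend on $d$ and $m$.*

*Proof sketch.* If many positions affect the output as much as position $k$ does, their random bits mask $w_k$. To beat chance, the head must therefore give one of its highest scores to the requested position for a constant fraction of the indexes. When values read the position, the same holds within one of $O(\log n)$ groups of positions. Theorem 4 below bounds the probability of this event. The complete proof is in Appendix A. ∎

The exponent 3 is optimal, since $\mathcal A_{\rm pos}$ attains it. In particular, within the scope of Theorem 1, no choice of encoding or dimension reproduces the gain of $\mathcal A_{\rm norm}$.

### 3.2 The trade-off

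**Corollary 2 (Cube-root law).** *Suppose that $V(N)>0$ and that (i) or (ii) applies at every length $n\ge N$. Then*
$$H(N)\le C\,V(N)^{-1/3}\,\log^{\kappa/3}\frac{2}{V(N)},$$
*where $\kappa=7$ in case (i) and $\kappa=11$ in case (ii).*

*Proof.* Every $n$ in the set defining $H(N)$ satisfies $V(N)/2\le\Pr(\mathrm{acc}_n\ge\frac12+\varepsilon)\le Cn^{-3}\log^\kappa n$. Solve for $n$. ∎

**Theorem 3 (The law is attained).** *Fix $h\ge2$ and either prior. Let $L:\mathbb N\to\mathbb N$ be nondecreasing, with $L(N)\ge N$ and $L(N+1)/L(N)\to1$. There is a sequence of labels, with $t_j=j$ outside a set of density zero, for which the positional model satisfies the following as $N\to\infty$.*

1. *$V(N)=\Theta(L(N)^{-3})$.*
2. *With probability $1-o(1)$, a random exact solution at length $N$ has accuracy $1-o(1)$ simultaneously at all lengths $N\le n\le L(N)$.*

*Consequently, $L(N)\le H(N)\le C\,L(N)\log^{7/3}L(N)$ for large $N$.*

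These models share their task, architecture, and prior, and their labels do not depend on the input length. The proof is sketched in Section 4.2 and given in Appendix B.

## 4 The INDEX task

### 4.1 How often a random head finds its target

Let $u_1,\dots,u_n\in\mathbb R^d$ and $\kappa_1,\dots,\kappa_n\in\mathbb R^m$ be arbitrary vectors. Let $W\in\mathbb R^{m\times d}$ have independent standard normal entries, and put $g_{kj}=\langle Wu_k,\kappa_j\rangle$. The *rank* of $k$ is the size of
$$T_k=\{j\in[n]:g_{kj}\ge g_{kk}\}.$$
Let $X_R$ be the number of indexes of rank at most $R$.

**Theorem 4 (Fourth moment).** *There is an absolute constant $C$ such that, for every integer $R\ge1$,*
$$\mathbb E X_R^4\le CR^4\,n\log^7n.$$

*Proof sketch.* Take $R=1$ and unit vectors $u_k$. Index $k$ has rank one when $Wu_k$ falls in a certain convex cone, and these cones are disjoint. Thus, over all triples of indexes with the same Gram matrix, the probabilities that all three have rank one sum to at most one.

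The Gram matrices need only agree up to rescaling of the vectors and relative error $1/\log n$. At this resolution, triples with pairwise distances at least $\rho$ fall into $\operatorname{polylog}(n)/\rho$ classes. A fourth index cancels the factor $1/\rho$. If two indexes at distance about $\rho$ both have rank one, the query of one lies just outside the cone of the other. That layer has measure $O(\rho\log n)$. Summing over the fourth index gives the bound. See Appendices A.1 and A.2. ∎

**Corollary 5 (Heads at any depth).** *Consider a causally masked dot-product transformer with $M$ heads in total and the index token last. Suppose each head has its own query map, with Gaussian prior, independent of all other parameters. Say that $(w,k)$ is* retrieved *if, from the index token, some head gives position $k$ rank at most $R$ among the data positions. The probability that at least an $\varepsilon$ fraction of the pairs $(w,k)$ is retrieved is at most*
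$$C(MR/\varepsilon)^4\,n^{-3}\log^7n.$$

*Proof.* Fix a head and a word, and condition on all parameters except that head's query map. By causality, the keys do not depend on $k$. Neither they nor the index token's input $u_k$ to the head depend on the query map, so Theorem 4 applies. Minkowski's inequality, applied over heads and words, bounds the $L^4$ norm of the retrieved fraction by $CMR(n\log^7n)^{1/4}/n$. Apply Markov's inequality. ∎

Rotary encodings are included, because the rotations can be absorbed into the keys.

### 4.2 The relabeled model

We use Zhu and Chiang's expansion of the score. Put $\chi=a^\top s$, $\ell=2b^\top s+a^\top r$, $\delta=b^\top s$, and $\phi=b^\top r$. For a query with label $t$, the score of label $t+\Delta$ minus the score of label $t$ is
$$\Delta\,C_{\rm lin}(t)+\Delta^2C_{\rm quad}(t),\qquad C_{\rm lin}(t)=2\chi t^2+\ell t+\phi,\quad C_{\rm quad}(t)=\chi t+\delta. \tag{1}$$

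When $L(N)$ first reaches $2^i$, we give a block of $2h+1$ positions closely spaced labels near $2^i$. To separate these positions, an exact solution must make $C_{\rm lin}$ small there. Since $C_{\rm lin}$ is quadratic, the three most recent blocks make it small on all of $[0,L(N)]$. This restriction costs a volume factor of $L(N)^{-3}$, and it is also what lookup at length $L(N)$ requires.

### 4.3 A sinusoidal model

The same effect can arise without relabeling. For irrational $\omega$, let $p_j=(\cos2\pi\omega j,\ \sin2\pi\omega j)$. The model $\mathcal A_\omega$ has query $W_Qp_k$ and keys $W_Kp_j$, with trainable $2\times2$ matrices. It uses hard attention and the values and classifier of $\mathcal A_{\rm pos}$.

**Theorem 6 (Exact extrapolation with one sinusoid).** *Fix $h\ge2$ and either prior. Let $\nu,\nu'$ be denominators of consecutive continued-fraction convergents of $\omega$, with $\nu'\ge3\nu$. As $\nu\to\infty$ along such pairs, $\mathcal A_\omega$ has $V(3\nu)=\Theta(\nu'^{-3})$. With probability $1-o(1)$, a random exact solution at length $3\nu$ is exact at every length up to $\nu'$.*

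The proof is in Appendix B.3. By choosing the partial quotients of $\omega$, one can make $\nu'$ exceed any prescribed function of $\nu$.

## 5 Related Work

One-layer constructions for INDEX are given by Bhattamishra et al. (2024) and Dooley et al. (2026). Kozachinskiy et al. (2026) study how the placement of the index affects the task. The closest work to ours is that of Zhu and Chiang (2026), whose cubic bound concerns exact solutions under one encoding in head dimension two. We borrow their expansion (1), their counting of ReLU sign changes, and their devices of clearing the softmax denominator and varying the output bias. Kövér et al. (2026) bound parameter volumes through Boolean sensitivity.

Sampling parameters that fit the data, as a baseline for training, follows P. Chiang et al. (2023). Han et al. (2026) study whether a positional attention kernel selected at one length transfers to a longer one.

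Showing large position labels on short inputs is a known technique (Ruoss et al., 2023; D. Zhu et al., 2024). The labels in Theorem 3 are a sparse, deterministic version of that idea. What we add is a guarantee for almost all exact solutions, the resulting volume, and a matching bound over encodings.

## 6 Discussion and Limitations

**Initialization and optimization.** The horizon describes random exact solutions. An optimizer may select atypical ones, so our results do not conflict with Zhu and Chiang's experiments. They show that the observed ordering does not follow from volume alone.

**Depth and heads.** Theorem 1 concerns one layer, one head, and a classifier of fixed size. Corollary 5 covers deep models but constrains only their attention patterns. Such a model might recover $w_k$ without any head ranking position $k$ highly, and we claim no bound on its accuracy.

**Priors and logarithms.** Independence of the dimension is proved only for the Gaussian prior. We have not optimized the logarithmic factors.

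## 7 Conclusion

For INDEX with one ordinary attention head, the best horizon available at volume $V$ is $V^{-1/3}$, up to logarithmic factors. A small exact-solution volume can mean that the training inputs have already excluded the parameters that would fail on longer ones. Volume should therefore be compared with the volume that succeeds at the intended test length.

## Reproducibility Statement

The models are defined in Sections 2.2 and 4.3 and Appendix B.2. The appendices contain the remaining proofs and state the external results they use. No claim relies on experiments.

## AI Use Statement

The results and text of this paper were produced by an AI system.

## Appendix A: Proofs of the Upper Bounds

We use three known inequalities.

- **Brascamp and Lieb (1976).** A standard Gaussian vector conditioned on a nonempty open convex set has covariance $\preceq I$.
- **Nazarov's inequality** (Chernozhukov et al., 2017, Theorem 1). If $Z_1,\dots,Z_n$ are jointly Gaussian, centered, and of variance one, then $\max_jZ_j$ lies in any given interval of length $t$ with probability at most $t(\sqrt{2\log n}+2)$.
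- **Erdős (1945).** If at least $R$ of the reals $\lambda_j$ have $|\lambda_j|\ge t>0$, and the $w_j$ are independent fair bits, then $\sum_j\lambda_jw_j$ lies in any given half-open interval of length $t$ with probability at most $R^{-1/2}$.

### A.1 Cones and Gram matrices

Write $\gamma_\Sigma$ for the centered Gaussian measure with covariance $\Sigma$. For positive definite matrices, write $\Sigma\approx_\eta\Sigma'$ if $e^{-\eta}\Sigma'\preceq\Sigma\preceq e^\eta\Sigma'$. Perturbation estimates related to the next lemma appear in Andoni and Razenshteyn (2015, Appendix B).

**Lemma 7 (Stability of cone probabilities).** *If $K$ is an open convex cone and $\Sigma_1\approx_\eta\Sigma_0$, then $\gamma_{\Sigma_1}(K)\ge\gamma_{\Sigma_0}(K)^{\exp(2\eta)}$.*

*Proof.* Assume $K\ne\emptyset$, and change coordinates so that $\Sigma_0=I$. Multiplying $\Sigma_1$ by $e^{-\eta}$ does not change the measure of a cone. So we may assume $\Sigma_1=e^{-P}$ with $0\preceq P\preceq2\eta I$. For $t\in[0,1]$, let
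$$p(t)=\gamma_I(e^{tP/2}K)=(2\pi)^{-\dim K/2}\,e^{t\operatorname{tr}P/2}\int_K\exp\left(-\tfrac12x^\top e^{tP}x\right)dx.$$
Then $p(0)=\gamma_{\Sigma_0}(K)$ and $p(1)=\gamma_{\Sigma_1}(K)$.

Let $Y$ be standard Gaussian conditioned on $e^{tP/2}K$, with mean $\mu$ and covariance $S$. By Brascamp–Lieb, $S\preceq I$. Differentiating under the integral gives
$$\frac{p'}{p}=\tfrac12\operatorname{tr}\big(P(I-S)\big)-\tfrac12\mu^\top P\mu\ \ge\ -\eta\|\mu\|^2.$$
By Jensen's inequality, $e^{\|\mu\|^2}\le\mathbb Ee^{\langle\mu,Y\rangle}\le e^{\|\mu\|^2/2}/p$, so $\|\mu\|^2\le2\log(1/p)$. Therefore $(\log(1/p))'\le2\eta\log(1/p)$. Integrating over $[0,1]$ proves the claim. ∎

In the rest of A.1 and A.2, put $\sigma=n^{-5}$ and $\eta=1/\log n$. By enlarging the constant in Theorem 4, we may assume that $n$ is large.

**Lemma 8 (Few shapes of triples).** *For each $\rho\in(0,2]$, there is a set $\mathcal G_\rho$ of at most $C\rho^{-1}\log^5n$ positive definite $3\times3$ matrices with the following property. Let $U$ have three unit columns at pairwise distances at least $\rho$, and suppose $\|Uv\|\ge\sigma\|v\|$ for all $v\in\mathbb R^3$. Then*
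$$DU^\top UD\approx_{C\eta}\Sigma$$
*for some $\Sigma\in\mathcal G_\rho$ and some positive diagonal matrix $D$.*

*Proof.* At the cost of a factor of six in the count, assume that $u_1,u_2$ is the closest pair of columns. Some two of any three unit vectors have inner product at least $-1/2$. So the angle $\vartheta$ between $u_1$ and $u_2$ is at most $2\pi/3$, and
$$\sin\vartheta=\|u_1-u_2\|\cos(\vartheta/2)\ge\rho/2.$$
The hypothesis on $U$ also gives $\sin\vartheta\ge\sigma$.

Write $u_3=a_1u_1+a_2u_2+a_3u^\perp$, where $u^\perp$ is a unit vector orthogonal to $u_1,u_2$ and $a_3>0$. Taking $v=(a_1,a_2,-1)$ shows that $\sigma\le a_3\le1$ and $|a_1|,|a_2|\le1/\sigma$. If $|a_1|$ or $|a_2|$ is less than $\sigma^2$, replace that coefficient by $\sigma^2$. This moves $u_3$ by at most $4\sigma^2$, so it changes every $\|Uv\|$ by a factor within $1\pm4\sigma$.

Now multiply the columns by $1$, $|a_2/a_1|$, and $1/|a_1|$, respectively. In suitable orthonormal coordinates, they become
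$$v_1=(1,0,0),\qquad v_2=(x,y,0),\qquad v_3=\pm v_1\pm v_2+(0,0,z),$$
where $y,z\in[\sigma^4,\sigma^{-3}]$ and $|x|\le2y/\rho$.

Round $y,z$ to the nearest points $y',z'$ of $e^{\eta\mathbb Z}$, and round $x$ to the nearest point $x'$ of $\eta y'\mathbb Z$. Form $v_1',v_2',v_3'$ from these numbers with the same signs. The matrix
$$\begin{pmatrix}1&(x'-x)/y&0\\0&y'/y&0\\0&0&z'/z\end{pmatrix}=I+O(\eta)$$
sends each $v_i$ to $v_i'$. So the Gram matrix of the rounded triple serves as $\Sigma$. There are four sign patterns, $O(\eta^{-1}\log n)$ choices for each of $y'$ and $z'$, and then $O((\eta\rho)^{-1})$ choices for $x'$. ∎

### A.2 Proof of Theorem 4

We first prove
$$\mathbb E\binom{X_1}{4}\le Cn\log^7n. \tag{2}$$

**Cones.** Put $G_k=Wu_k$. Index $k$ has rank one exactly when $G_k$ lies in
$$\mathcal N_k=\{y:\langle y,\kappa_k-\kappa_j\rangle>0\text{ for all }j\ne k\}.$$
These are disjoint open convex cones. Indexes with $u_k=0$ or $\mathcal N_k=\emptyset$ are never counted, so we ignore them. For the others, normalize $u_k$ to unit length and define
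$$\mathbf n_{kj}=\frac{\kappa_k-\kappa_j}{\|\kappa_k-\kappa_j\|},\qquad\psi_k(y)=\min_{j\ne k}\langle y,\mathbf n_{kj}\rangle.$$
Then $\psi_k$ is concave and positively homogeneous, and $\mathcal N_k=\{\psi_k>0\}$.

**Removing degeneracy.** Replace $u_k$ by $(\sqrt{1-\sigma^2}\,u_k,\ \sigma\mathbf 1_k)\in\mathbb R^{d+n}$, where $\mathbf 1_k$ is the $k$-th basis vector of $\mathbb R^n$. Add $n$ independent standard Gaussian columns $Z_k$ to $W$. The old and new queries are the values at $\vartheta=0$ and $\vartheta=\arcsin\sigma$ of the process $G_k\cos\vartheta+Z_k\sin\vartheta$.

This process is stationary on the circle, and the angles at which it lies in $\mathcal N_k$ form a single arc, possibly empty. Averaging over the starting angle shows that the old query is in $\mathcal N_k$ and the new one is not with probability at most $\arcsin(\sigma)/2\pi\le\sigma$. The replacement therefore lowers the left side of (2) by at most $n^4\cdot n\sigma=1$. We may now assume that the Gram matrix of the $u_k$ is $\succeq\sigma^2I$.

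Let $\mathcal E$ be the event that
$$|\langle G_k-G_l,\mathbf n_{lj}\rangle|\le5\sqrt{\log n}\,\|u_k-u_l\|\qquad\text{for all }k,l\text{ and }j\ne l.$$
It fails with probability at most $2n^3n^{-25/2}\le n^{-4}$. Its complement contributes at most 1 to (2).

**One quadruple.** Label each set of four indexes as $k_0,k_1,k_2,k_3$, so that $u_{k_0},u_{k_1}$ is a closest pair. Let $\rho$ be the power of two with $\rho\le\|u_{k_0}-u_{k_1}\|<2\rho$. There are $O(\log n)$ possible values of $\rho$. Put $t=10\rho\sqrt{\log n}$, and define the open convex cone
$$K=\left\{(y_1,y_2,y_3,\xi):\ y_i\in\mathcal N_{k_i}\ (i=1,2,3),\quad\xi>0,\quad\psi_{k_0}(y_1)+t\xi>0\right\}.$$

If $\mathcal E$ holds and $G_{k_0}\in\mathcal N_{k_0}$, then $\psi_{k_0}(G_{k_1})>-t$. Let $\xi$ be an independent standard normal variable. It follows that
$$\Pr(\mathcal E\text{ and all four have rank one})\cdot\Pr(\xi\ge1)\ \le\ p:=\Pr\big((G_{k_1},G_{k_2},G_{k_3},\xi)\in K\big).$$

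Apply Lemma 8 to $U=(u_{k_1},u_{k_2},u_{k_3})$, obtaining $D=\operatorname{diag}(D_1,D_2,D_3)$ and $\Sigma\in\mathcal G_\rho$. Membership in $K$ is unchanged if we pass to
$$(D_1G_{k_1},\ D_2G_{k_2},\ D_3G_{k_3},\ D_1\xi).$$
The covariance of this vector is
$$(DU^\top UD\otimes I_m)\oplus D_1^2\ \approx_{C\eta}\ \widehat\Sigma:=(\Sigma\otimes I_m)\oplus\Sigma_{11}.$$
Lemma 7 gives $\gamma_{\widehat\Sigma}(K)\ge p^{1+C/\log n}$, which is at least $cp$ when $p\ge n^{-4}$. In all cases,
$$p\le C\gamma_{\widehat\Sigma}(K)+n^{-4}. \tag{3}$$

**Summation.** Group the quadruples by $(k_0,\rho,\Sigma)$. Within a group, the triples $(k_1,k_2,k_3)$ are distinct, so the cones $K$ are disjoint. Since $\mathcal N_{k_1}$ is disjoint from $\mathcal N_{k_0}$, all these cones lie in
$$\{-t\xi<\psi_{k_0}(y_1)\le0\}.$$
Under $\gamma_{\widehat\Sigma}$, the vector $(y_1,\xi)/\sqrt{\Sigma_{11}}$ is standard Gaussian. Conditioning on $\xi$ and applying Nazarov's inequality bounds the measure of this set by $Ct\sqrt{\log n}\le C\rho\log n$. Hence the sum of (3) over all quadruples is at most
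$$1+C\sum_{k_0}\sum_\rho\frac{\log^5n}{\rho}\cdot\rho\log n\ \le\ Cn\log^7n.$$
This proves (2).

**General rank.** We use the sampling method of Clarkson and Shor (1989). Call an ordered quadruple $(k_0,\dots,k_3)$ of indexes of rank at most $R$ *free* if $k_i\notin T_{k_j}$ whenever $i\ne j$. Its entries are distinct, because $k\in T_k$. The number $Y$ of free quadruples is at least $X_R^4-12RX_R^3$. Thus $X_R^4\le2Y+(24R)^4$.

Keep each index independently with probability $1/(2R)$. For a free quadruple, the probability of keeping its four entries and nothing else in $\bigcup_iT_{k_i}$ is at least
$$(2R)^{-4}\left(1-\tfrac1{2R}\right)^{4R}\ge\frac{(2R)^{-4}}{16}.$$
In that event, all four have rank one among the kept indexes. The kept set is independent of $W$, so (2) applies to it. Hence $\mathbb EY\le CR^4n\log^7n$, and the theorem follows. ∎

### A.3 Proof of Theorem 1

In each coordinate, the box density is at most $\sqrt{\pi e/2}$ times the Gaussian density. So it suffices to treat the Gaussian prior. We may also assume $\beta_n<\infty$. Indeed, an input answered correctly under hard attention is answered correctly at all sufficiently large scales, so a bound uniform in $\beta_n$ passes to the limit by Fatou's lemma.

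**Affine pieces.** The logit difference $y_1-y_0$ is a continuous, piecewise affine function of $A$. It has one affine *piece* for each of the $2^h$ activation patterns.

Suppose the model is correct at index $k$ on two words that differ only in $w_k$. On the segment between their attention outputs, the logit difference goes from negative to positive. Consider the piece that is active just after its last zero. That piece vanishes at an interior point and is increasing along the segment. Thus some piece takes strictly opposite signs on the two words.

Fix a piece. Its value at $W_V(e_b+p_j)+b_V$ has the form $c_b+\pi_j$, where $\pi_j$ is its linear part applied to $W_Vp_j$. For a fixed index $k$, put
$$g_{kj}=q_k^\top W_Kp_j,\qquad P_j=e^{\beta_ng_{kj}},\qquad\Gamma=\exp\big(\beta_nq_k^\top W_K(e_1-e_0)\big).$$
The piece, evaluated at $A$, has the sign of
$$\sum_jP_j\Gamma^{w_j}(c_{w_j}+\pi_j)=\text{const}+\sum_jP_j\zeta_jw_j,\qquad\zeta_j=(\Gamma-1)\pi_j+\Gamma c_1-c_0. \tag{4}$$

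**Groups of comparable positions.** We construct a family of subsets of $[n]$ that does not depend on the query parameters. Outside an event of probability $O(n^{-3})$, it will contain, for every piece and every $k$, a set $J\ni k$ with
$$|\zeta_j|\ge|\zeta_k|/2\qquad\text{for all }j\in J. \tag{5}$$
In case (i), all $\pi_j$ vanish, and the single set $[n]$ suffices.

In case (ii), the set $[n]$ still suffices when $\Gamma=1$. Otherwise,
$$\zeta_j=(\Gamma-1)(\pi_j-\pi^*),\qquad\pi^*=\frac{c_0-\Gamma c_1}{\Gamma-1}.$$
Adding $x$ to the output bias $b_{2,1}$ adds $x$ to both $c_0$ and $c_1$. It therefore subtracts $x$ from $\pi^*$, and leaves $\Gamma$ and the $\pi_j$ unchanged. This bias has bounded density. By a union bound, except with probability $O(n^{-3})$, we have $|\pi_k-\pi^*|\ge n^{-4}$ for all pieces and all $k$ with $\Gamma\ne1$.

Also, $\mathbb E\pi_j^2\le2hmB^6\|p_j\|^2$, which is polynomial in $n$. By Chebyshev's inequality, there is a fixed power $\Lambda$ of $n$ such that all $|\pi_j|\le\Lambda$, except with probability $O(n^{-3})$.

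Let the family consist of $[n]$ together with the sets
$$\left\{j:\ \pi_j\bmod4x\in\big[ix/2,\ (i+1)x/2\big)\right\},$$
for each piece, each $i\in\{0,\dots,7\}$, and each power of two $x\in[n^{-4}/2,\,4\Lambda]$. It has $O(\log n)$ members.

If $|\pi_k-\pi^*|>4\Lambda$, then $[n]$ satisfies (5). Otherwise, choose $x$ with $x\le|\pi_k-\pi^*|<2x$, and let $J$ be the set at that scale containing $k$. For $j\in J$, the distance $|\pi_j-\pi_k|$ is either less than $x/2$ or greater than $7x/2$. In both cases $|\pi_j-\pi^*|\ge|\pi_k-\pi^*|/2$, which is (5).

**From accuracy to rank.** Let $R=\lceil(2^{h+1}/\varepsilon)^2\rceil$. Call $k$ *prominent* if, for the scores $g_{kj}$, it has rank at most $R$ within some member of the family that contains it.

Suppose $k$ is not prominent. By (5), for each piece, at least $R$ other coefficients in (4) have magnitude at least $|P_k\zeta_k|/2$. Flipping $w_k$ strictly reverses the sign of (4) only if the sum of the other terms lies in a fixed open interval of length $|P_k\zeta_k|$. By Erdős's inequality, this has probability at most $2R^{-1/2}$ over the other bits. Summing over pieces, the model is correct for both values of $w_k$ with probability at most $2^{h+1}R^{-1/2}\le\varepsilon$. Its accuracy at index $k$ is then at most $(1+\varepsilon)/2$.

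Therefore, outside the exceptional events, $\mathrm{acc}_n\ge\frac12+\varepsilon$ requires at least $\varepsilon n$ prominent indexes.

Condition on everything except the query parameters. Apply Theorem 4 within each member of the family, with $\kappa_j=W_Kp_j$ and $u_k=(z_k,1)$, or $u_k=z_k$ if there is no query bias. If the family has $F$ members, the inequalities of Minkowski and Markov give
$$\Pr(\text{at least }\varepsilon n\text{ indexes are prominent})\le\frac{CF^4R^4\,n\log^7n}{(\varepsilon n)^4}.$$
Since $F=1$ in case (i) and $F=O(\log n)$ in case (ii), the theorem follows. ∎

## Appendix B: Proofs for the Two Constructions

In both models, the logit difference is $f(\sum_j\alpha_jw_j)$. Here $f$ is continuous and piecewise affine on $[0,1]$, with at most $h+1$ pieces. It depends only on the value and classifier parameters.

Let $\mathcal D$ be the event $f(0)<0<f(1)$. The constant words show that $S_n\subseteq\mathcal D$. The event $\mathcal D$ is open. It contains the value map and classifier in Zhu and Chiang's lower bound, which lie inside the box and make $f(x)$ a positive multiple of $2x-1$. Hence $\Pr(\mathcal D)>0$ under either prior.

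### B.1 The volume of a cone of score matrices

**Lemma 9.** *Let $M=Q^\top K$, where $Q,K$ are independent $2\times2$ matrices drawn from either prior. Fix a matrix $M_0$, a three-dimensional space of matrices not containing it, and a compact subset $\mathcal U$ of that space on which $M_0+E$ is invertible. For measurable $\Omega\subseteq\mathcal U$, let*
$$\operatorname{cone}\Omega=\{\lambda(M_0+E):\lambda>0,\ E\in\Omega\}.$$
*There are a continuous function $F:\mathcal U\to(0,\infty)$ and an integrable function $G$ on $(0,\infty)$ such that, for all $\Omega$ and $x>0$,*
$$\Pr(M\in\operatorname{cone}\Omega)=\int_\Omega F,\qquad\Pr(M\in\operatorname{cone}\Omega,\ \lambda\le x)\le\operatorname{vol}(\Omega)\int_0^xG.$$

*Proof.* Let $\varphi$ be the density of $Q^\top$. Under either prior,
$$\varphi(Y)\le Ce^{-c\|Y\|_F^2}\le Ce^{-c|\det Y|}.$$
Condition on $K$, and put $D=|\det K|$, which is almost surely positive. The map $(\lambda,E)\mapsto\lambda(M_0+E)$ has Jacobian proportional to $\lambda^3$. In these coordinates, the conditional density of $M$ is a constant multiple of
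$$\lambda^3D^{-2}\varphi\big(\lambda(M_0+E)K^{-1}\big)\ \le\ C\lambda^3D^{-2}e^{-c\lambda^2/D}.$$
The integral of the right side over $\lambda>0$ is finite and independent of $D$. Its expectation over $K$ therefore supplies $G$.

Define $F(E)$ by integrating the density over $\lambda$ and averaging over $K$. It is positive because $\varphi>0$ near zero. On each ray from the origin, $\varphi$ has at most one point of discontinuity. So $F$ is continuous by dominated convergence. ∎

### B.2 Proof of Theorem 3

**Labels.** Let $\vartheta\in(0,1/4]$ be a small absolute constant, chosen below, and put $\tau=\vartheta/h$. Let $N_i$ be the least $N$ with $L(N)\ge2^i$. Since $L(N+1)/L(N)\to1$, the gaps $N_{i+1}-N_i$ tend to infinity. For all large $i$, give positions $N_i-2h,\dots,N_i$ the labels
$$2^i+\tfrac12+u\tau,\qquad u=-h,\dots,h.$$
All other positions keep $t_j=j$. The relabeled positions have density zero. Any two labels differ by at least $\tau$, and an integer label is at distance at least $1/4$ from every other label.

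For large $N$, let $T$ be the power of two with $T\le L(N)<2T$. The first $N$ labels lie in $[0,3T]$. They include complete blocks centered at $T/4+\frac12$, $T/2+\frac12$, and $T+\frac12$. Define
$$\mathcal C(\gamma)=\left\{\delta<0,\quad|\chi|T^2+|\ell|T+|\phi|\le\gamma|\delta|\right\},\qquad\gamma_0=10^{-3}.$$

**Every exact solution lies in $\mathcal C(\gamma_0)$.** In an exact solution, fewer than $h$ other positions can score at least as high as the requested position $k$. Otherwise, let $0=s_0<s_1<\dots<s_h$ be the partial sums of the attention weights of $h$ such positions. Then $s_i+\alpha_k\le s_{i+1}$, and exactness gives $f(s_i)<0<f(s_i+\alpha_k)$. This requires $2h+1$ sign changes, whereas $f$ has at most $h+1$.

Let $t$ be one of the three centers. If $|C_{\rm lin}(t)|\ge-\vartheta C_{\rm quad}(t)$, then (1) is nonnegative for all $h$ block labels on one side of $t$. We have just excluded this. So, at each center,
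$$|C_{\rm lin}(t)|<-\vartheta\,C_{\rm quad}(t). \tag{6}$$
Interpolating the quadratic $x\mapsto C_{\rm lin}(Tx)$ at the three corresponding nodes gives
$$|\chi|T^2+|\ell|T+|\phi|\le C_0\vartheta\,(|\delta|+2|\chi|T),$$
where $C_0$ is absolute. For large $T$, the term in $\chi$ on the right is at most half of the left side. So the left side is at most $2C_0\vartheta|\delta|$. Choose $\vartheta$ with $2C_0\vartheta\le\gamma_0$. By (6), $C_{\rm quad}$ is negative at the centers, which now forces $\delta<0$. Thus
$$S_N\subseteq\mathcal C(\gamma_0)\cap\mathcal D. \tag{7}$$

**Attention on $\mathcal C(\gamma)$.** Let $\gamma\le\gamma_0$ and $0\le t\le3T$. On $\mathcal C(\gamma)$, we have $|C_{\rm lin}(t)|\le18\gamma|\delta|$ and $C_{\rm quad}(t)\le-|\delta|/2$. Hence (1) is at most $-|\delta|\Delta^2/4$ for every real $\Delta$ with $|\Delta|\ge72\gamma$.

Suppose that $t_k\le3T$ is at distance at least $72\gamma$ from all other labels, and that $|\delta|>(\log N)^{-1/2}$. Then, at every length $n\ge\max\{N,k\}$,
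$$1-\alpha_k\le2\sum_{u\ge1}n^{-|\delta|\tau^2u^2/4}\le\xi_N:=2\sum_{u\ge1}e^{-\tau^2u^2\sqrt{\log N}/4}. \tag{8}$$
Note that $\xi_N\to0$.

Let $\mathcal D_N$ be the event that $f<0$ on $[0,\xi_N]$ and $f>0$ on $[1-\xi_N,1]$. By continuity of $f$, $\Pr(\mathcal D\setminus\mathcal D_N)\to0$. When both (8) and $\mathcal D_N$ hold, the model is correct at index $k$ on every word.

**Volumes.** Apply Lemma 9 to
$$M=[a\ \ b]^\top[r\ \ s]=\begin{pmatrix}\ell-2\delta&\chi\\\phi&\delta\end{pmatrix},\qquad M_0=\begin{pmatrix}2&0\\0&-1\end{pmatrix},\qquad\lambda=-\delta,\qquad E=\frac1\lambda\begin{pmatrix}\ell&\chi\\\phi&0\end{pmatrix}.$$
Take $\mathcal U$ to be the matrices $E$ of this form with entries in $[-\frac12,\frac12]$. The event $\mathcal C(\gamma)$ is the cone over a set of volume $\frac43\gamma^3T^{-3}$. So $\Pr(\mathcal C(\gamma))=\Theta(T^{-3})$ for each fixed $\gamma\le\gamma_0$.

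Let $\mathcal B_N$ be the part of $\mathcal C(\gamma_0)\cap\mathcal D$ on which $|\delta|\le(\log N)^{-1/2}$ or $\mathcal D_N$ fails. The second bound in Lemma 9 and the independence of $f$ and $M$ give $\Pr(\mathcal B_N)=o(T^{-3})$.

With $\gamma_1=\min\{\gamma_0,\tau/72\}$, the separation condition for (8) holds for every $k\le N$. Therefore
$$(\mathcal C(\gamma_1)\cap\mathcal D)\setminus\mathcal B_N\subseteq S_N.$$
Together with (7), this proves $V(N)=\Theta(T^{-3})=\Theta(L(N)^{-3})$. It also gives $\Pr(\mathcal B_N\mid S_N)=o(1)$.

Finally, $72\gamma_0<1/4$. By (7) and (8), every solution in $S_N\setminus\mathcal B_N$ is correct at every length $n\in[N,L(N)]$, on every word, for every index that was not relabeled. These indexes form a $1-o(1)$ fraction of $[n]$, uniformly over $n\ge N$. This proves the second claim and $H(N)\ge L(N)$. The upper bound on $H(N)$ is Corollary 2. ∎

### B.3 Proof of Theorem 6

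Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer. We use the following standard properties of convergents (Khinchin, 1964):
$$\frac1{2\nu'}<\|\nu\omega\|_{\mathbb Z}<\frac1{\nu'},\qquad\|i\omega\|_{\mathbb Z}\ge\|\nu\omega\|_{\mathbb Z}\quad(0<i<\nu').$$
Moreover, $\omega$ is within $\nu^{-2}$ of a reduced fraction with denominator $\nu$. So any $\nu$ consecutive vectors $p_k$ are $O(1/\nu)$-dense in the circle.

Put $\Delta=2\pi\|\nu\omega\|_{\mathbb Z}$ and $\tau=\tan(\Delta/2)=\Theta(1/\nu')$. The scores are $p_j^\top Mp_k$, where $M=W_K^\top W_Q$. Write $M=\lambda I+\mu J+S$, where $J$ is rotation by $\pi/2$ and $S$ is symmetric and traceless, with operator norm $\zeta$. There is a phase $\vartheta_0$ such that the unit vector $p$ at angle $\vartheta$ satisfies
$$\langle Mp,p\rangle=\lambda+\zeta\cos(2\vartheta-\vartheta_0),\qquad\langle Mp,Jp\rangle=\mu-\zeta\sin(2\vartheta-\vartheta_0).$$

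**A sufficient condition.** Suppose $\mathcal D$ holds and
$$|\mu|+\zeta<\frac{\tau\lambda}{1+\tau}. \tag{9}$$
Then $|\langle Mp,Jp\rangle|<\tau\langle Mp,p\rangle$ for every unit vector $p$. So $M$ turns every direction by less than $\Delta/2$. The vectors $p_1,\dots,p_{\nu'}$ are pairwise at angle at least $\Delta$. Thus $k$ is the unique highest-scoring position for query $k$, and the model is exact at all lengths up to $\nu'$.

**A necessary condition.** Suppose the model is exact at length $3\nu$. Then $\mathcal D$ holds. Each $k$ must have maximal score for its own query, since otherwise the output would not depend on $w_k$. For $\nu<k\le2\nu$, the vectors $p_{k-\nu}$ and $p_{k+\nu}$ lie at angle $\Delta$ on opposite sides of $p_k$. Comparing their scores with that of $p_k$ gives
$$|\langle Mp_k,Jp_k\rangle|\le\tau\langle Mp_k,p_k\rangle\le\tau(\lambda+\zeta).$$
By density of these $p_k$, the maximum of the left side is at least $(1-O(1/\nu))(|\mu|+\zeta)$. Since $\tau=O(1/\nu)$, it follows that
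$$|\mu|+\zeta\le(1+O(1/\nu))\,\tau\lambda. \tag{10}$$

Apply Lemma 9 with $M_0=I$ and $\mathcal U$ a small ball of traceless matrices. By continuity of $F$ at zero, the events (9) and (10) both have probability $(c+o(1))\tau^3$, with the same $c>0$. Both are independent of $\mathcal D$. Since $3\nu\le\nu'$,
$$\mathcal D\cap\{(9)\text{ holds}\}\ \subseteq\ \bigcap_{n\le\nu'}S_n\ \subseteq\ S_{3\nu}\ \subseteq\ \mathcal D\cap\{(10)\text{ holds}\}.$$
The two outer events have probability $\Theta(\nu'^{-3})$, and the ratio of their probabilities tends to one. This proves both claims. ∎
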